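# Distinguishing Pattern Languages With Reversal Is Easy Over Five Letters and Undecidable Over Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider non-erasing patterns in which occurrences of a variable may be reversed. Holte, Mousawi, and Zilles conjectured that, over alphabets with at least five letters, two non-equivalent patterns of this kind can always be told apart by substituting words of length at most 2. Decidability of their equivalence problem has been open for every finite alphabet with at least two letters.

We prove the conjecture. The proof gives a syntactic characterization of equivalence, a polynomial-time equivalence test, and non-clashing teaching sets of polynomially many short positive examples. By contrast, we show that equivalence is undecidable over a binary alphabet, even for two patterns that differ only in the reversal of a single occurrence. This refutes a conjecture of Jansen et al. It also implies that, over two letters, there is no computable bound on the length of the words needed for testing or teaching.

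**Keywords:** pattern languages, reversal, equivalence problem, non-clashing teaching

## 1. Introduction

A pattern is a string of terminal symbols and variables. Its language consists of the words obtained by replacing the variables with non-empty words. Angluin (1980) showed that two patterns generate the same language only if they are equal up to a renaming of variables. Equivalence is therefore easy to decide, although inclusion is undecidable (Jiang et al., 1995; Freydenberger and Reidenbach, 2010; Bremer and Freydenberger, 2012).

Relational patterns (Geilke and Zilles, 2011) allow constraints other than equality between the substituted words. One of the most basic is that one word be the *reversal* of another. With reversal, different patterns can be equivalent. For instance, $v_1xv_2xv_3$ and $v_1xv_2x^Rv_3$ generate the same language, since $x$ can always be shortened to one letter while its neighbours take over the remainder.

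Holte et al. (2022) asked when equivalence can be tested on short strings. Let $L^{(z)}(p)$ be the part of the language $L(p)$ obtained by substituting words of length at most $z$. Their *Condition EQ* for $z$ requires that, for all patterns $p$ and $q$,

> $L(p)=L(q)$ iff $L^{(z)}(p)\subseteq L(q)$ and $L^{(z)}(q)\subseteq L(p)$. (\*)

They showed that (\*) amounts to the sets $L^{(z)}(p)$ being non-clashing teaching sets. For reversal, they proved that (\*) fails for $z=3$ over two letters, and conjectured that it holds for $z=2$ over five or more letters.

Mousawi and Zilles (2025) observed that non-clashing teaching sets of positive examples exist for this class, but left open whether they can be of polynomial size. Jansen et al. (2026) proved that inclusion is undecidable under reversal, and conjectured that equivalence is decidable. Undecidability of equivalence is known for erasing patterns with length constraints (Nowotka and Wiedenhöft, 2025). Our setting leaves much less room for such a result, because two equivalent patterns must agree in everything except which occurrences are reversed.

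This paper settles both conjectures. Firstly, Section 3 gives a syntactic condition that implies equivalence over every alphabet.

Secondly, Section 4 shows that over at least five letters this condition is also necessary, and that its failure is witnessed by substituting words of length at most 2. This proves the conjecture of Holte et al. For these alphabets it also puts equivalence in polynomial time and answers the question of Mousawi and Zilles.

Finally, Section 5 proves that equivalence over two letters is $\Pi^0_1$-complete. Thus (\*) fails for every $z$, even if $z$ may grow computably with the length of the patterns. Alphabets of size 3 and 4 are not resolved here.

## 2. Preliminaries

Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$, and let $w^R$ denote the reversal of $w$. A *pattern* $p$ is a non-empty string of terminals from $\Sigma$, variables $y$, and reversed variables $y^R$. Some of its variables may be declared *palindromic*.

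A *substitution* $\theta$ for $p$ assigns a non-empty word to each variable, and a palindrome to each palindromic variable. It fixes terminals and satisfies $\theta(y^R)=\theta(y)^R$. The language $L(p)$ is the set of all words $\theta(p)$. The set $L^{(z)}(p)$ consists of those with $|\theta(y)|\le z$ for all $y$. The *image* of a position of $p$ is the interval of $\theta(p)$ that it produces, and the position *covers* the letters in its image.

This notation includes all relational patterns under reversal as defined by Holte et al. (2022). There, each variable occurs once, and a graph on the variables prescribes which pairs receive mutually reversed words. A bipartite component of this graph becomes one variable $y$, written $y$ on one class and $y^R$ on the other. A non-bipartite component becomes a palindromic variable. Conversely, a pattern is relational if each repeated non-palindromic variable occurs both reversed and unreversed. Our positive results hold for all patterns, and our negative result uses only relational ones.

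The *sign* $\sigma_p(i)$ of a variable position $i$ is $0$ if its variable is palindromic. Otherwise it is $1$ for $y$ and $-1$ for $y^R$. The *skeleton* of $p$ is obtained by forgetting all signs.

**Proposition 1 (Angluin, 1980; Holte et al., 2022)** *If $L^{(1)}(p)\subseteq L(q)$ and $L^{(1)}(q)\subseteq L(p)$, then $p$ and $q$ have the same skeleton, up to renaming variables.*

Indeed, the hypothesis gives $|p|=|q|$ and hence $L^{(1)}(p)=L^{(1)}(q)$. This set reveals which positions are constant and which positions always agree.

A *teaching set* for a language in a class is a set of labelled words with which no other language of the class is consistent (Goldman and Kearns, 1995; Shinohara and Miyano, 1991). Now assign to each language $L$ of the class a set $T_L$ of words labelled according to $L$. These sets are *non-clashing* if there are no $L\ne L'$ such that $L$ is consistent with $T_{L'}$ and $L'$ with $T_L$ (Kirkpatrick et al., 2019). Teaching sets are always non-clashing. Non-clashing sets of positive examples are the *positive characteristic sets* of Mousawi and Zilles (2025).

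## 3. A Syntactic Condition for Equivalence

Throughout this section, $p$ and $q$ have the same skeleton.

**Definition 2** *A variable $x$ is a* conflict *of $(p,q)$ if $x$ is not palindromic in $p$ and, on the occurrences of $x$, the function $\sigma_q$ equals neither $\sigma_p$ nor $-\sigma_p$.*

If $x$ is not a conflict, or if its value is a palindrome, then its images in $p$ can be reproduced with the signs of $q$. Otherwise, we try to shorten $x$ to one letter and push the remainder into the neighbouring positions. Shortening to a palindrome already underlies the binary counterexample of Holte et al. (2022, Theorem 18). The following notions describe how far the push travels.

Fix a conflict $x$ and a *side* $\epsilon\in\{+1,-1\}$. Each occurrence $i$ of $x$ starts a *ray* $\rho$ of that side, with direction $\delta=\epsilon\sigma_p(i)$ and positions $\rho(k)=i+k\delta$ for $k\ge0$. Reading *along* $\rho$ means reading in direction $\delta$. The *$p$-orientation* of a variable position $j$ on $\rho$ is $\delta\sigma_p(j)$, and its *$q$-orientation* is $\delta\sigma_q(j)$.

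A ray *follows* a string $\nu=y_1\dots y_k$ of variables if $\rho(1),\dots,\rho(k)$ hold these variables, signs ignored. The symbol at $\rho(k+1)$, if that position exists, is a *successor* of $\nu$. Let $n_\nu(i)\in\{0,1,2\}$ be the number of rays that follow $\nu$ and have $\rho(k+1)=i$.

**Definition 3** *The* chains *of a side are defined inductively, starting with the empty string. A chain $\nu=y_1\dots y_k$ is* intact *if*

1. *every ray following $\nu$ continues with a variable other than $x,y_1,\dots,y_k$, and*
2. *$n_\nu$ is constant on the occurrences of each variable.*

*Otherwise it is* broken. *A successor $z$ of an intact chain $\nu$ is* blocked *if $n_\nu=1$ on $z$ and the $q$-orientation of $z$ on the rays following $\nu z$ is neither always $1$ nor always $-1$. In this case $\nu z$ is a chain. The other successors of $\nu$ are* absorbing.

*An intact chain $\nu=y_1\dots y_k$ with $k\ge1$ is* twisted *if, for some successor $z$, there are two rays following $\nu z$ on which $y_k$ has $p$-orientations $1$ and $-1$, while $z$ has the same $q$-orientation on both. A side is* good *if none of its chains is broken or twisted.*

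Two facts about a chain $y_1\dots y_k$ with $k\ge1$ are immediate.

- **(F1)** Every occurrence of $y_k$ equals $\rho(k)$ for exactly one ray $\rho$ following the chain.
- **(F2)** For any substitution $\varphi$ for $q$, each of $\varphi(y_k)$ and $\varphi(y_k)^R$ is read at $y_k$ along some ray following the chain.

**Example 1** *Let $p=xyv_1\,xy^Rv_2\,xv_3$, and obtain $q$ by reversing the last $x$. On side $+1$ of $x$, the variable $y$ is blocked and $v_1,v_2,v_3$ are absorbing, so this side is good. If a second $v_1$ is inserted before $v_2$ in both patterns, then the chain $y$ becomes twisted. On side $-1$ the empty chain is broken, because the first ray leaves the pattern.*

Call $p$ and $q$ *compatible* if they have the same skeleton, every conflict of $(p,q)$ has a good side, and the same holds with the roles of $p$ and $q$ exchanged.

**Theorem 4** *Compatible patterns generate the same language, over every alphabet.*

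The proof requires control over conflicts that are hit by the push of another conflict.

**Lemma 5** *Let $p,q$ be compatible, and let $z$ be a successor of an intact chain $\nu$ of a conflict $x$ of $(p,q)$. If $z$ is a conflict of $(p,q)$, then $n_\nu=1$ on $z$, and $z$ has constant $p$-orientation on the rays following $\nu z$. If $z$ is a conflict of $(q,p)$, the same holds with $q$-orientations.*

**Proof** Let $\nu=y_1\dots y_k$, and let $v$ be the last of $x,y_1,\dots,y_k$. Say that an occurrence of $z$ *points to* its neighbour on a fixed good side of $z$.

If the claim fails, some occurrence of $z$ points to a $v$. The empty chain on the good side of $z$ is intact, so then every $v$ is pointed to by a $z$. Hence $v$ occurs at most as often as $z$. By (F1), $v$ occurs at least $n_\nu$ times as often as $z$. Thus $n_\nu=1$, and so the orientation of $z$ is not constant.

Take a ray $\rho$ following $\nu z$ on which $z$ points away from $v$. The $v$ at $\rho(k)$ must then be pointed to by a $z$ at $\rho(k-1)$. That occurrence is $\rho'(k+1)$ for a ray $\rho'$ following $\nu z$. Since $\rho(k)$ lies on only one ray following $\nu$, the ray $\rho'$ has the same direction as $\rho$. So $z$ points away from $v$ on $\rho'$ too, and $\rho'$ starts two positions behind $\rho$. This can be repeated forever, which is impossible. ■

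**Proof of Theorem 4** We first record three properties of a good side of a conflict $x$ of $(p,q)$.

*(a) No absorbing successor is a conflict of $(p,q)$.* Otherwise, by Lemma 5, both its $p$-orientation and its $q$-orientation would be constant and non-zero, contrary to Definition 2.

*(b) If $z$ is a successor of a chain $\nu=y_1\dots y_k$ with $k\ge1$, then on the rays following $\nu z$, the $q$-orientation of $z$ determines both orientations of $y_k$.* For the $p$-orientation, this holds because $\nu$ is not twisted. The $q$-orientation of the blocked variable $y_k$ is either always $0$ or non-constant. In the latter case $y_k$ is not a conflict of $(q,p)$ by Lemma 5, so $\sigma_q=\pm\sigma_p$ on $y_k$.

*(c) Cut each ray after its first absorbing position. Then two cut rays can share only a position that is the last of both.* Such a position exists on every ray, before the next $x$, because all chains are intact. If (c) fails, two rays $\rho,\rho'$ run towards each other, and the last position of $\rho'$ holds a variable $v$ that is blocked on $\rho$. The variables preceding $v$ on $\rho$ and on $\rho'$ are distinct, because the chain ending in $v$ on $\rho$ is intact. Every occurrence of $v$ therefore lies between these two variables. It is reached by one ray following each of the two chains, from opposite directions. So $v$ is blocked on $\rho'$ too, a contradiction.

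By (c) and (F1), a variable that occurs in a chain ends exactly one chain and is absorbing for none.

Now let $w\in L(p)$. A *hybrid* is a pattern with the common skeleton in which each variable takes its signs either from $p$ or from $q$. Among the hybrids generating $w$, choose $h$ with as many variables as possible taking their signs from $q$, and write $w=\theta(h)$.

Suppose that some variable $x$ does not take its signs from $q$. By maximality, $x$ is a conflict and $\theta(x)$ is not a palindrome, so $|\theta(x)|\ge2$. Fix a good side of $x$. Let $h'$ be obtained from $h$ by giving the signs of $q$ to $x$ and to all variables on the cut rays. We construct $\varphi$ with $\varphi(h')=w$, which contradicts maximality.

We proceed along the chains and maintain the following invariant. For each chain $\nu$ there are non-empty words $P_1,\dots,P_m$, $m\ge1$, such that along each ray following $\nu$, the word read at $x\nu$ under $\theta$ is the word read under $\varphi$ followed by a *carry* $P_1^{\pm}\cdots P_m^{\pm}$. Here $P^+=P$ and $P^-=P^R$. Moreover, for each successor $z$, the exponents on the rays following $\nu z$ depend only on the $q$-orientation of $z$.

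For the empty chain, $\varphi(x)$ is the first letter of $\theta(x)$ as read along the rays, and $P_1$ is the remainder.

Let $z$ be a blocked successor of $\nu$. If the exponent of $P_1$ is constant on the rays following $\nu z$, let $\varphi(z)$ be the first letter of the carry. Otherwise this exponent is a non-constant function of the $q$-orientation of $z$, and we choose $\varphi(z)\in\{P_1,P_1^R\}$ so that it reads $P_1^\pm$ on each of these rays. In both cases, remove the used prefix from the carry, drop $P_1$ if it is exhausted, and append the word read at $z$ under $\theta$. All exponents are now determined by the two orientations of $z$, so (b) restores the invariant.

Finally, let $z$ be absorbing for $\nu$. By (a), its images can be reproduced with the signs of $q$. Extend each image by the carries arriving there. If $n_\nu=1$ on $z$, its $q$-orientation is constant and non-zero, so every occurrence receives the same carry at the same end. If $n_\nu=2$, every occurrence receives one carry at each end, determined by the $q$-orientation. The two carries agree if $z$ is palindromic in $q$. So $\varphi(z)$ is well defined and legal, also when $z$ is absorbing for two chains.

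All other variables keep their values. By (c), $\varphi(h')=w$, the desired contradiction. Hence $h=q$ and $L(p)\subseteq L(q)$. The other inclusion is symmetric. ■

## 4. Alphabets With at Least Five Letters

Five letters are enough to expose every failure of compatibility with a short word.

**Theorem 6** *Let $|\Sigma|\ge5$. For any patterns $p$ and $q$, the following statements are equivalent.*

1. *$L(p)=L(q)$.*
2. *$L^{(2)}(p)\subseteq L(q)$ and $L^{(2)}(q)\subseteq L(p)$.*
3. *$p$ and $q$ are compatible, up to renaming variables.*

Clearly 1 implies 2, and 3 implies 1 by Theorem 4. In view of Proposition 1, it remains to prove the following.

**Theorem 7** *Let $|\Sigma|\ge5$, let $p$ and $q$ have the same skeleton, and let $x$ be a conflict of $(p,q)$ without a good side. Then $\theta(p)\notin L(q)$ for a substitution $\theta$ that assigns two letters to at most three variables and one letter to all others.*

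We first define $\theta$. Fix a chain $\nu=y_1\dots y_r$ of side $+1$ and a chain $\mu=u_1\dots u_s$ of side $-1$, each of them broken or twisted. Rays of the two sides are called $+$rays and $-$rays.

Name five distinct letters $a,b,c,d,e$ as follows. If $\nu$ has terminal successors, one of them must be $d$ or $e$. If $\mu$ has terminal successors, one of them must be $c$ or $e$. To achieve this, pick one such terminal for each chain that has one. Call it $e$ if the two coincide, and otherwise use $d$ for $\nu$ and $c$ for $\mu$.

Set $\theta(x)=ab$. Thus $+$rays leave $x$ at its $b$, and $-$rays leave it at its $a$. The construction will be *symmetric* under exchanging the two sides, $a$ with $b$, and $c$ with $d$.

The occurrences of $x$ divide the other positions into intervals, possibly empty, called *gaps*. A *bridge* is a gap that is entered by a $+$ray and a $-$ray and that spells $y_1\dots y_ju_i\dots u_1$ along the former, for some $0\le j\le r$ and $0\le i\le s$. Its variables are distinct by (F1). If there is a bridge, fix one, assign $c$ and $d$ alternately to its variables, and assign $e$ to all remaining variables.

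Now assume that there is no bridge. Then (F1) gives the following fact and its symmetric counterpart.

- **(F3)** The chains $\nu$ and $\mu$ share no variable. A $+$ray following a prefix of $\nu$ continues neither with a variable of $\mu$ nor with an $x$ whose $-$ray points back.

Variables other than $x$ that lie in neither chain are *spare* and receive $e$. We describe the values on $\nu$; those on $\mu$ are symmetric. Put $\gamma_0=b$, and write $\gamma_j=\theta(y_j)$ when this is a single letter.

*If $\nu$ is twisted,* let $\gamma_1\dots\gamma_{r-1}$ be a prefix of $ceacea\cdots$ or of $ecaeca\cdots$, chosen so that $\gamma_{r-1}\ne e$. Call $\nu$ *tight* if $r=1$ and every $+$ray follows $\nu$. Set $\theta(y_r)=cd$ if $\nu$ is tight, and $\theta(y_r)=ce$ otherwise.

*If $\nu$ is broken,* use the first of the following cases that applies. Each case also designates a *witness ray* following $\nu$.

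- **(B1)** Some ray continues with a variable $y_j$, where $0\le j\le r$ and $y_0=x$. Take it as the witness. Let $\gamma_0\dots\gamma_r$ be a prefix of $bcebce\cdots$. If $r\ge1$ and $\gamma_{r-1}=\gamma_j$, change $\gamma_{r-1}$ to $a$. By (F1) and (F3), this occurrence of $y_j$ lies on a $+$ray of the opposite direction, and $j\ne r-1$. So a change is made only if $r-1\ge3$.
- **(B2)** Some ray leaves the pattern or continues with the terminal $a$ or $d$. Take it as the witness. Let $\gamma_0\dots\gamma_r$ be a prefix of $bcebce\cdots$.
- **(B3)** Otherwise, by the naming of letters, either some ray continues with the terminal $e$ or all successors are spare variables. Take such a ray as the witness. Let $\gamma_0\dots\gamma_r$ be a prefix of $bcabca\cdots$.

The construction has the following properties.

- **(P1)** Letters $\gamma_i$ and $\gamma_j$ with $1\le|i-j|\le2$ are distinct.
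- **(P2)** If $\gamma_j=a$, then $j\ge2$, and $j\ge3$ if $\nu$ is twisted. Moreover, neither $x$ nor the terminal $a$ is a successor of $y_1\dots y_j$.
- **(P3)** If $\gamma_j=b$ with $j\ge1$, then $\nu$ is broken and $j\ge3$.
- **(P4)** If $\nu$ is broken and $r\ge1$, then $\gamma_r$ is not followed by the letter $\gamma_{r-1}$ along the witness ray.

Let $w=\theta(p)$. A position in a gap is *long* if its $\theta$-image has two letters. Each long position is the end of a twisted chain, $\nu$ or $\mu$, on a ray entering that gap. The next lemma, proved in Appendix A, says that $x$ cannot move.

**Lemma 8** *If $\varphi(q)=w$, then $\varphi(x)\in\{a,b\}$, and the $\varphi$-image of each occurrence of $x$ lies inside its $\theta$-image.*

**Proof of Theorem 7** Suppose that $\varphi(q)=w$. By Lemma 8 and symmetry, assume $\varphi(x)=a$. Number the letters of $w$ along each ray, giving index $0$ to the letter at which the ray leaves $x$. Under $\varphi$, the position after $x$ starts at index $0$ on a $+$ray and at index $1$ on a $-$ray.

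Suppose first that there is a bridge. Its $\varphi$-image is its $\theta$-image extended by one $b$. So exactly one of its positions has a two-letter image, and these two letters are distinct. This position holds some $y_l$ or $u_l$, and the earlier variables of the same chain have one-letter images. Its image therefore begins with the same letter along every ray that follows that chain up to it. By (F2), its first and last letters agree, a contradiction. From now on there is no bridge.

*Claim: $|\varphi(y_j)|=1$ for all $1\le j\le r$.*

Otherwise let $j$ be least with $\ell=|\varphi(y_j)|\ge2$. On every ray following $y_1\dots y_j$, the image of $y_j$ occupies the indices $j-1,\dots,j+\ell-2$. It overshoots the end of its $\theta$-image by $\ell-2$ letters, or by $\ell-3$ if $y_j$ is long.

To bound $\ell$, consider a ray following $\nu$ and the gap it enters. At the far end of the gap, the overshoot is $1$ if a $+$ray enters there and $0$ otherwise. Within the gap, the overshoot can decrease only at long positions, by one at each. So the ray at the far end accounts for an overshoot of at most $2$, and of at most $1$ if $\nu$ is broken. A long $y_r$ after $y_j$ accounts for one more. Hence $\ell\le3$ if $\nu$ is broken, and $\ell\le5$ if $\nu$ is twisted.

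If $\nu$ is twisted, then by (F3) the two rays from Definition 3 read, starting at index $0$,

$$\gamma_0\cdots\gamma_{r-1}\,t\,t'\,e\qquad\text{and}\qquad\gamma_0\cdots\gamma_{r-1}\,t'\,t\,e,\qquad t\ne t'. \tag{1}$$

Suppose that $y_j$ is not long. Its image begins with $\gamma_{j-1}\gamma_j$ along every ray following $y_1\dots y_j$. By (F2), it also ends with $\gamma_j\gamma_{j-1}$ along every such ray. In particular $\ell\ne2$. On all these rays:

- if $\ell=3$, index $j+1$ carries $\gamma_{j-1}$;
- if $\ell=4$, index $j+1$ carries $\gamma_j$;
- if $\ell=5$, index $j+2$ carries $\gamma_j$.

For broken $\nu$ we have $\ell=3$, which contradicts (P1) if $j<r$ and (P4) if $j=r$. For twisted $\nu$, the index in question is at most $r+1$. If it is below $r$, we contradict (P1). Otherwise the two rays in (1) differ at that index.

Suppose that $y_j=y_r$ is long. The words read at $y_r$ along the two rays in (1) begin with $\gamma_{r-1}t$ and $\gamma_{r-1}t'$. They are different, so they are reversals of each other, and they end with $t'\gamma_{r-1}$ and $t\gamma_{r-1}$. Their last letters agree, which excludes $\ell=2$ and $\ell=3$. The case $\ell=4$ would give $\gamma_{r-1}=e$, and $\ell=5$ would give $t=e=t'$. The claim follows.

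Consequently, for $0\le j\le r$:

$$\text{on each $+$ray $\rho$ following $y_1\dots y_j$, the image of $\rho(j+1)$ starts at index $j$.} \tag{2}$$

If $\nu$ is twisted, the image of the successor $z$ thus begins with $t$ along one ray in (1) and with $t'$ along the other. This is impossible, since $z$ has the same $q$-orientation on both.

So let $\nu$ be broken. By (2), the position after $\nu$ on the witness ray must cover the letter $\gamma_r$ at index $r$. In case (B1), the image of that position is already fixed by the opposite ray, at index $r+2$ of the witness ray. In case (B2), the position does not exist or holds a terminal other than $\gamma_r$. In case (B3), $\gamma_r\ne e$, so it cannot hold the terminal $e$.

Hence all successors of $\nu$ are spare variables. Since $\nu$ is broken, $n_\nu$ is not constant on some spare variable $v$. We count the letter $\gamma=\gamma_r\ne e$.

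Every $\gamma$ that $\theta$ produces from a variable is covered under $\varphi$ by a variable, as follows.

- The $a$ of $\theta(x)$ is covered by $x$.
- The $b$ of $\theta(x)$ and the letters of $\nu$ are covered as stated in (2).
- The letters of $\mu$ are covered by variables of $\mu$, since on $-$rays the images start at index $1$. This could fail only if $\mu$ were twisted and all $\varphi(u_i)$ were single letters. But then $\varphi(u_s)$ would equal each of the two letters of $\theta(u_s)$.

The terminals $\gamma$ of $q$ must therefore cover exactly the letters produced by the terminals $\gamma$ of $p$. So the number of letters $\gamma$ in the image of a spare position $i$ is

$$\sum_{0\le j\le r,\ \gamma_j=\gamma} n_{y_1\dots y_j}(i).$$

On the occurrences of $v$, the terms with $j<r$ are constant and the term with $j=r$ is not. Yet the sum is the number of letters $\gamma$ in $\varphi(v)$. This contradiction proves $w\notin L(q)$. ■

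This completes the proof of Theorem 6. We now turn to its algorithmic consequences.

**Corollary 9** *For $|\Sigma|\ge5$, equivalence of patterns with reversal is decidable in polynomial time.*

**Proof** A ray follows at most as many non-empty chains as its gap has positions, and at most two rays enter a gap. So each side has at most $2|p|+1$ chains, and compatibility can be checked directly from Definition 3. ■

**Corollary 10** *Let $|\Sigma|\ge5$. From a pattern $p$ one can compute in polynomial time a set $T(p)\subseteq L^{(2)}(p)$ of $O(|p|^3)$ words, such that $L(p)=L(q)$ iff $T(p)\subseteq L(q)$ and $T(q)\subseteq L(p)$. In particular, the class has non-clashing teaching sets of $O(|p|^3)$ positive examples of length at most $2|p|$.*

**Proof** Fix two letters. Put into $T(p)$ the words obtained by assigning the first letter to at most one variable and the second letter to all others. Mutual containment of these words forces equal skeletons.

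Next, call a string a *pre-chain* if it arises as in Definition 3 when the condition on $q$-orientations is dropped. Pre-chains depend only on $p$, satisfy (F1), and number at most $2|p|+1$ per side. The word $w$ of Theorem 7 is constructed from $p,x,\nu,\mu$ alone. Add it to $T(p)$ for every non-palindromic $x$ and every pair of pre-chains $\nu,\mu$, each of which is broken or ends in a non-palindromic variable. Intact pre-chains are treated as twisted here. Theorems 4 and 7 give the claim. ■

## 5. Binary Alphabets

Over two letters, an occurrence of $x$ can move onto a letter produced by another variable. This possibility is enough to encode arbitrary computations.

**Theorem 11** *Let $\Sigma=\{a,b\}$. Equivalence of relational patterns under reversal is $\Pi^0_1$-complete, and hence undecidable. This holds even for pairs of patterns that differ only in the sign of one position.*

Membership is decidable, so equivalence is in $\Pi^0_1$. For hardness we use the following consequence of a theorem of Conway (1972). There is a function $\kappa$ on the positive integers, with $\kappa(n)/n$ periodic, for which the set of $n_0$ whose orbit $n_0,\kappa(n_0),\kappa^2(n_0),\dots$ contains $1$ is $\Sigma^0_1$-complete. We say that such an $n_0$ *halts*, and we assume $n_0\ge4$.

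Like the known proofs for the inclusion problem (Jiang et al., 1995; Freydenberger and Reidenbach, 2010), our reduction describes invalid computations by finitely many error patterns. Appendix B proves the version we need.

**Lemma 12** *From $n_0$ one can compute patterns $\alpha_i,\beta_i$ without reversal and letters $t_i$, for $1\le i\le m$, with $t_m=a$ and with the following properties.*

1. *Each $\alpha_i$ consists of nine distinct variables, and a variable shared by several $\alpha_i$ has the same position in all of them. Each $\beta_i$ contains the terminal $t_i$ and shares no variable with the other patterns.*
2. *If $n_0$ does not halt, then for every $\theta$ there is an $i$ such that $\theta(\alpha_i)$ has a factor in $L(\beta_i)$.*
3. *If $n_0$ halts, there are a substitution $\theta$ and non-empty words $z_i$ such that, for each $i$, the word $\theta(\alpha_i)z_i\theta(\beta_i)$ does not contain $a^{11}$, and every occurrence in it of a word of $L(\beta_i)$ ends at its last letter.*

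Our patterns are assembled from *components*. Each symbol $\square$ denotes a new variable, and $\bar t$ is the letter other than $t$. The first component is

$$A=u\,x\,g\,x\,u',$$

where $u,x,g,u'$ are variables. For each of the two strings $S_0=uxgx$ and $S_0=(xgxu')^R$, take a separate copy of all further variables, including those of Lemma 12. Put $S_j=S_{j-1}y_js_j$ for $1\le j\le9$, and add the components

$$\begin{aligned}
G_j&=S_{j-1}\,y_j\,s_j\,\square, \qquad G'_j=S_{j-1}\,y_j^R\,s_j\,\square &&(1\le j\le9),\\
H_1&=S_8\,\alpha_1\,\square\,\beta_1\,\square\,r_1\,\square,\\
H_i&=S_8\,\alpha_i\,\square\,\beta_i\,\square\,r_i\,\square\,r_{i-1}\,\bar t_{i-1}\,\square\,S_8^R &&(2\le i\le m),\\
Z&=S_9\,b\,r_m\,\square.
\end{aligned}$$

Let $P$ be the concatenation of all components, separated by the terminal word $\#=ba^{11}b$. Define

$$p=P\,\#\,P^R\,\#\,\square\,x\,\square\qquad\text{and}\qquad q=P\,\#\,P^R\,\#\,\square\,x^R\,\square,$$

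with the same variables in both. The mirror copy $P^R$ only serves to make the patterns relational, as in Jansen et al. (2026, Proposition 7).

Given $\theta$ and $\varphi$, we say that a string $S$ has *carry* $v$ if $\theta(S)=\varphi(S)v$. The idea is as follows. Shortening $x$ creates a carry on one of the two strings $S_0$. The components $G_j,G'_j$ let it grow, unless some $y_j$ is a palindrome. The component $Z$ then asks for $r_m$ to be reassigned. The components $H_i$ permit this once some error pattern $\beta_i$ matches.

**Lemma 13** *If $n_0$ does not halt, then $L(p)=L(q)$.*

**Proof** Let $\theta$ be any substitution. If $\theta(x)$ is a palindrome, then $\theta(p)=\theta(q)$. Otherwise we find $\varphi$ such that $\varphi(x)$ is a letter of $\theta(x)$ and $\varphi(C)=\theta(C)$ for every component $C$. Suitable values for the last two variables $\square$ then give $\theta(p)\in L(q)$, and likewise $\theta(q)\in L(p)$. We say that a variable stays *in place* if $\varphi$ agrees with $\theta$ on it.

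If $\theta(x)$ begins and ends with the same letter, let $\varphi(x)$ be that letter, and let $g$ cover the interior of $\theta(xgx)$. All other variables stay in place.

Otherwise $\theta(g)$ contains the first or the last letter of $\theta(x)$, since there are only two letters. The two cases are mirror images, so assume that it contains the first letter $t$. Set $\varphi(x)=t$. Let the first $x$ cover the first letter of $\theta(xgx)$, and the second $x$ a letter $t$ inside $\theta(g)$. Let $g$ cover the non-empty word between them. Keep $u$ in place and let $u'$ cover the rest. Then $S_0=uxgx$ has a carry $v_0$ with $|v_0|\ge2$. The string $(xgxu')^R$ has empty carry, so all variables of its copy can stay in place.

For $j=1,\dots,8$ in turn, suppose that $S_{j-1}$ has a carry $v_{j-1}$ of length at least $2$. Let $\varphi(y_j)$ be its first letter.

- If $\theta(y_j)$ is a palindrome, let $s_j$ cover the rest of $v_{j-1}\theta(y_js_j)$. This works in both $G_j$ and $G'_j$. Now $S_j$ has empty carry, all remaining variables stay in place, and we are done.
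- Otherwise let $\varphi(s_j)$ be the second letter of $v_{j-1}$, and let the variables $\square$ in $G_j$ and $G'_j$ cover the rest. Then $|v_j|\ge|v_{j-1}|+1$.

We may thus assume that none of $\theta(y_1),\dots,\theta(y_8)$ is a palindrome, so each contains both letters. The carry $v_8$ is $v_0\theta(y_1s_1\cdots y_8s_8)$ without its first 16 letters. As $|v_0\theta(y_1s_1\cdots y_5s_5)|\ge17$, we have

$$v_8\in\Sigma^+\,\theta(y_6s_6y_7s_7y_8s_8),\qquad |v_8|\ge10 .$$

Both $\theta(y_6s_6y_7)$ and $\theta(y_7s_7y_8)$ contain the factors $ab$ and $ba$.

Map the variables of each $\alpha_i$ to the first nine letters of $v_8$. By Lemma 12, choose $k$ such that $\theta(\alpha_k)$ has a factor in $L(\beta_k)$, and map $\beta_k$ to this factor. The other $\beta_i$ stay in place. Keep $r_i$ in place for $i<k$, and set $\varphi(r_i)=t_i$ for $i\ge k$.

It remains to locate these images in each $\theta(H_i)$, leaving a non-empty word for each $\square$.

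- If $i<k$, then $\beta_i$, $r_i$, and $r_{i-1}\bar t_{i-1}$ keep their $\theta$-images.
- If $i=k$, then $\beta_k$ lies inside $\theta(\alpha_k)$, the variable $r_k$ covers a letter $t_k$ of $\theta(\beta_k)$, and $r_{k-1}\bar t_{k-1}$ keeps its $\theta$-image.
- If $i>k$, then $\beta_i$ keeps its $\theta$-image. Reading from the right end of $H_i$, place $\bar t_{i-1}t_{i-1}$ inside $\theta(y_6s_6y_7)$, and then $t_i$ inside $\theta(y_8)$.

For $i=1$ the part $r_{i-1}\bar t_{i-1}$ is absent.

Finally, let $\varphi(y_9)$ be the first letter of $v_8$. Let $s_9$ cover the following letters up to just before a factor $ba$ of $\theta(y_7s_7y_8)$. Since $\varphi(br_m)=ba$, the components $G_9$, $G'_9$, and $Z$ are completed by their variables $\square$. ■

**Lemma 14** *If $n_0$ halts, then $L(p)\not\subseteq L(q)$.*

**Proof** In both copies, take $\theta$ on the $\alpha_i$ and $\beta_i$ from Lemma 12(3). Extend it as follows.

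- Set $\theta(x)=ab$ and $\theta(r_i)=\bar t_i$.
- Set $(\theta(y_j),\theta(s_j))=(ab,a)$ for odd $j$, and $(ba,b)$ for even $j$.
- In $H_i$, the first $\square$ receives $z_i$, and the fourth, if present, receives $t_{i-1}$.
- All remaining variables receive $b$.

Note that the letters of $\theta(y_1s_1\cdots y_9s_9)$ alternate.

Suppose that $\varphi(q)=\theta(p)$. The factor $a^{11}$ occurs in $\theta(p)$ only inside the separators, so these are matched in order. Hence $\varphi(C)=\theta(C)$ for every component $C$. The final part $\square x^R\square$ shows that $\varphi(x)^R$ is a factor of $ab$.

As $\theta(u)$ and $\theta(u')$ are single letters, the component $A$ shows that both strings $S_0$ have a carry, of length at most $2$. If both carries were empty, $\varphi(x)$ would be a prefix and a suffix of $\theta(xgx)=abbab$. This forces $\varphi(x)=ab$, whose reversal is not a factor of $ab$. From now on we work in a copy in which $S_0$ has a non-empty carry.

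We show by induction that $S_j$ has a carry $v_j$ with $1\le|v_j|\le j+2$. The $\square$ in $G_j$ has a one-letter $\theta$-image, so $\varphi(y_js_j)$ is a prefix of $v_{j-1}\theta(y_js_j)$. This gives a carry of length at most $|v_{j-1}|+1$. If it were empty, then $G_j$ and $G'_j$ would give

$$\varphi(y_j)\varphi(s_j)=v_{j-1}\theta(y_j)\theta(s_j),\qquad \varphi(y_j)^R\varphi(s_j)=v_{j-1}\theta(y_j)^R\theta(s_j).$$

The right-hand sides differ in their penultimate letters, so $\varphi(s_j)=\theta(s_j)$. Then $v_{j-1}\theta(y_j)$ and $v_{j-1}\theta(y_j)^R$ are reversals of each other. The first letter of $v_{j-1}$ would thus equal each of the two letters of $\theta(y_j)$, which is impossible.

In particular, $v_8$ and $v_9$ are non-empty alternating words, $|v_8|\le10$, and $v_9$ ends in $a$.

Next we show by induction on $i$ that $\varphi(r_i)=\bar t_i$. In $H_i$, the ten symbols $\alpha_i\square$ cover all of $v_8$. By Lemma 12(3), the $\varphi$-image of $\beta_i$ therefore does not end before its $\theta$-image does.

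For $i\ge2$, read $H_i$ from the right. After $\varphi(S_8)$ comes $v_8\,t_{i-1}\bar t_{i-1}\bar t_{i-1}$, and the factor $\bar t_{i-1}\bar t_{i-1}$ occurs in this word only at its end. By induction, $\varphi(\bar t_{i-1}r_{i-1})$ equals this factor. So in this direction of reading, its image does not end before its $\theta$-image does.

For every $i$, the three variables $\square r_i\square$ are thus confined to their own three letters. Hence $\varphi(r_i)=\bar t_i$.

It follows that $\varphi(br_m)=bb$. By the component $Z$, the word $v_9b$ begins with $bb$. But its letters alternate, a contradiction. ■

Lemmas 13 and 14 prove Theorem 11. The link between teaching and equivalence found by Holte et al. (2022, Theorems 3 and 4) now gives the following.

**Corollary 15** *Let $|\Sigma|=2$, and consider relational patterns under reversal.*

1. *There is no computable function $f$ such that (\*) always holds with $z=f(|p|+|q|)$.*
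2. *No algorithm computes, from a pattern, a finite teaching set for its language, or a finite set belonging to a system of non-clashing teaching sets.*
3. *In no system of non-clashing teaching sets is the length of the words bounded by a computable function of the length of the pattern.*

**Proof** A function as in 1 would reduce equivalence to finitely many membership tests. So would an algorithm as in 2, since $L(p)=L(q)$ holds iff each language is consistent with the set of the other. Given a bound as in 3, it would suffice to compare $L(p)$ and $L(q)$ on all words up to the larger of their two bounds. ■

## 6. Conclusions

For non-erasing patterns with reversal, the size of the alphabet separates polynomial time from undecidability. Over at least five letters, every equivalence comes from shortening variables and pushing the remainder along chains. Substitutions of length 2 then suffice for both testing and non-clashing teaching. Over two letters, one cannot decide whether reversing a single occurrence changes the language.

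Alphabets of size 3 and 4 remain open. Theorem 4 applies to them, but the test word of Section 4 uses all five letters, and the proof of Lemma 13 uses that there are only two.

## Appendix A. Proof of Lemma 8

Let $\varphi(q)=w=\theta(p)$. Let $D(i)$ be the total length of the $\varphi$-images of the first $i$ positions, minus that of their $\theta$-images. Then $D(0)=0$. Within a gap, $D$ decreases only at long positions, by at most one at each. We are free to reverse $p$, $q$, and $w$ simultaneously.

**Step 1.** *At every occurrence of $x$, each letter $a$ of $\varphi(x)$ falls on the $a$ of $\theta(x)$. Symmetrically, the same holds for $b$.*

Mark one $a$ in $\varphi(x)$. Call the occurrences of $x$ and of the terminal $a$ *holders*. Each holder *owns* one $a$ of $w$ under $\theta$, and *claims* one under $\varphi$; for $x$ this is the marked one. Suppose that these differ for some holder. After reversing if necessary, some holder claims an $a$ to the left of its own. Let $i$ be the first such holder.

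The letter claimed by $i$ lies to the right of the letters claimed by earlier holders, hence also of those they own. It is therefore produced by a position $k<i$ that is not a holder, with no holder between $k$ and $i$. This is impossible if there is a bridge. Otherwise $k=\rho(j)$, where $\rho$ follows the first $j$ variables of $\nu$ or of $\mu$, and $k$ is not long.

Let $i_0$ be the last occurrence of $x$ before $i$, or $0$ if there is none. By the choice of $i$, we have $D(i_0)\ge-1$. Moreover, $D(i_0)\ge0$ unless a $+$ray runs to the right from $i_0$.

Suppose that $\rho$ runs to the right. Then it starts at $i_0$, and $D(k)\ge D(i_0)$. Since $i$ covers the letter of $k$, we also have $D(k)\le k-i$. So $i=k+1$ and $\rho$ is a $+$ray. This contradicts (P2).

Suppose that $\rho$ runs to the left. Then it starts at $i$, and $D(i-1)\le-j$. On the other hand, $D(i-1)$ is at least $D(i_0)$ minus the number of long positions in the gap. There are three cases.

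- If $\rho$ is a $-$ray, then $\mu$ is broken and $j\ge3$, by the symmetric form of (P3). The gap has at most one long position, so $D(i-1)\ge-2$, a contradiction.
- If $\rho$ is a $+$ray and $\nu$ is broken, then $j\ge2$. The gap has a long position only if a $-$ray enters from $i_0$, in which case $D(i_0)\ge0$. So $D(i-1)\ge-1$, a contradiction.
- If $\rho$ is a $+$ray and $\nu$ is twisted, then $j\ge3$, and all estimates must be equalities. Thus $j=3$, $D(i_0)=-1$, the ray from $i_0$ follows $\nu$, and all $\varphi$-images in the gap are single letters. The left end of the gap gives $\varphi(y_1)=b$. At the right end, $D(i-1)=-3$ makes $\varphi(y_1)$ a letter of $\theta(y_4)$. But the values on a twisted $\nu$ contain no $b$.

**Step 2.** *If $\varphi(x)$ contains $a$ or $b$, the lemma holds.*

By symmetry, let it contain $a$. By Step 1 it contains exactly one $a$, which is in place at every occurrence.

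If it also contains $b$, then it contains exactly one $b$, also in place. In this case $\varphi(x)$ is not a palindrome, and the order of $a$ and $b$ is the same under $\theta$ and $\varphi$ at every occurrence. If it contains no $b$ but has length at least $2$, then it is again not a palindrome, and at every occurrence its end letter $a$ faces the $b$ of $\theta(x)$.

In both cases $\sigma_q=\pm\sigma_p$ on $x$, although $x$ is a conflict. So $\varphi(x)=a$.

**Step 3.** *The word $\varphi(x)$ contains $a$ or $b$.*

Otherwise, the $\varphi$-image of each occurrence of $x$ lies entirely to the left or entirely to the right of its $\theta$-image. After reversing if necessary, let $i$ be the first occurrence for which it lies to the left, and define $i_0$ as before. Then $D(i-1)\le-|\varphi(x)|$.

If $i_0>0$, then $D(i_0)\ge1$, and the gap has at most two long positions. If $i_0=0$, it has at most one. So $D(i-1)\ge-1$, and all these estimates are equalities. In particular there is no bridge, the ray from $i$ into the gap follows a twisted chain, and $x$ and all positions of the gap have one-letter images.

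By symmetry, let this chain be $\nu$. Then $\varphi(x),\varphi(y_1),\dots,\varphi(y_r)$ are the successive letters of the word

$$F=\gamma_1\cdots\gamma_{r-1}\,t\,t'$$

that is read at $\nu$ under $\theta$ along this ray. Since $\nu$ is twisted, another ray $\rho'$ follows $\nu$ and reads, under $\theta$ and starting at $x$,

$$ab\,F'\,e,\qquad\text{where }F'=\gamma_1\cdots\gamma_{r-1}\,t'\,t\ne F.$$

*Suppose that $\mu$ is tight.* Then every $x$ has its own adjacent $u_1$, and $b$ occurs in no value of $\theta$ except $\theta(x)$. The image of the $u_1$ next to $i$ begins with $b$, followed by $a$ if it has a second letter. Counting the letters $b$ of $w$ in order shows that every $u_1$ covers the $b$ of its adjacent $x$, and no other $b$. Along $\rho'$, the letter after this $b$ is not $a$, so the image of $u_1$ stops at the $b$. Hence $x\nu$ covers exactly $F'$ on $\rho'$, contradicting $F\ne F'$.

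*Suppose that $\mu$ is not tight.* Then $c$ occurs only in terminals and in the values on $\nu$. For each $+$ray, consider the segment consisting of $x$ and the longest prefix $y_1\dots y_l$ of $\nu$ that the ray follows. These segments are disjoint by (F1).

Under $\varphi$, such a segment reads the first $l+1$ letters of $F$. Under $\theta$ it reads $ab$, followed by the first $l$ letters of $F$ if $l<r$, and by $F$ or $F'$ if $l=r$. So each segment has at least as many letters $c$ under $\varphi$ as under $\theta$. The same is true of every position outside the segments. Since the totals agree, equality holds everywhere, and each segment covers the same letters $c$ of $w$ under both substitutions.

Apply this to $\rho'$. If $r\ge2$, then $\gamma_1\cdots\gamma_{r-1}$ contains $c$. The distance between the last two letters $c$ is then different in $F$ and $F'$, a contradiction.

Let $r=1$, so that $\varphi(x)=t$, $\varphi(y_1)=t'$, and $\rho'$ reads $abt'te$. If $t'=c$, then $y_1$ covers this $c$, and $x$ covers $b$, which is impossible. If $t=c$, then every segment contains a $c$ under $\varphi$, hence under $\theta$. So $\nu$ is tight and $t'=d$. On $\rho'$, the variable $x$ then covers $t$, and $y_1$ covers $e\ne d$. This last contradiction completes the proof. ■

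## Appendix B. Proof of Lemma 12

Define $\eta$ on the non-negative integers by $\eta(0)=n_0$, $\eta(1)=0$, and $\eta(n)=\kappa(n)$ for $n\ge2$. Then $n_0$ halts iff the $\eta$-orbit of $0$ returns to $0$.

The set $E=\{(n,n')\mid n'\ne\eta(n)\}$ is definable in Presburger arithmetic. It is therefore effectively a finite union of linear sets (Ginsburg and Spanier, 1966). Split each coefficient by its residue modulo $6$, and by whether its quotient is zero. This gives $E=E_2\cup\dots\cup E_m$, where each $E_i$ has the form

$$\Big\{(k_0,k'_0)+\sum_{j=1}^{l}\lambda_j\,(k_j,k'_j)\ \Big|\ \lambda_1,\dots,\lambda_l\ge1\Big\}.$$

Here $l\ge0$, and for $j\ge1$ the vector $(k_j,k'_j)$ is non-zero, with entries that are non-negative multiples of $6$.

For $i\ge2$, put $\alpha_i=v_1v_2\cdots v_9$ and $t_i=a$. With new variables $X_1,\dots,X_l$, put

$$\beta_i=a\,b^{k_0}X_1^{k_1}\cdots X_l^{k_l}\,a\,b^{k'_0}X_1^{k'_1}\cdots X_l^{k'_l}\,a .$$

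Further, put $\alpha_1=v_1v_2v'_3\cdots v'_7v_8v_9$ and $\beta_1=t_1=b$. Property 1 is clear.

For a word that begins and ends with $a$, its *run sequence* lists the numbers of letters $b$ between consecutive letters $a$.

For property 2, suppose that $\theta(\alpha_1)$ contains no $b$. Then $\theta(v_1\cdots v_9)$ begins and ends with $aa$. Its run sequence has at least two terms, and begins and ends with $0$. If $n_0$ does not halt, two consecutive terms $(n,n')$ lie in some $E_i$. The factor $ab^nab^{n'}a$ then belongs to $L(\beta_i)$.

For property 3, let $n_0,n_1,\dots,n_k=1$ be the orbit up to its first $1$. These numbers are distinct. Choose $\theta$ so that

$$\theta(v_1\cdots v_9)=aa\,b^{n_0}a\,b^{n_1}a\cdots a\,b^{n_k}\,aa,$$

where $v_1,v_2,v_8,v_9$ receive $a$. This is possible since $n_0\ge4$. Assign $a$ to all $v'_j$, and $b$ to all variables of the $\beta_i$. With $z_1=a$, we get $\theta(\alpha_1)z_1\theta(\beta_1)=a^{10}b$, as required.

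Let $i\ge2$ and write $\theta(\beta_i)=ab^nab^{n'}a$. The first coordinate of the elements of $E_i$ is either always zero or never zero. Put $z_i=a$ if $n\ne0$, and $z_i=b^{n_0}$ if $n=0$. The run sequence of $W=\theta(\alpha_i)z_i\theta(\beta_i)$ is then, respectively,

$$0,n_0,\dots,n_k,0,0,0,n,n'\qquad\text{or}\qquad 0,n_0,\dots,n_k,0,n_0,0,n'.$$

In both cases, only the last pair of consecutive terms belongs to $E_i$. Moreover, $W$ does not contain $a^5$, and no positive number occurs five times in its run sequence.

Consider a factor $\varphi(\beta_i)$ of $W$. For each variable $X$ of $\beta_i$, it contains $\varphi(X)^6$. Hence $\varphi(X)\notin a^+$. If $\varphi(X)$ contained both letters, its square would contain a factor $ab^ja$ with $j\ge1$, and its sixth power would contain five occurrences of this factor. So $\varphi(X)\in b^+$ for every $X$. The factor $\varphi(\beta_i)$ therefore corresponds to a pair of consecutive terms that lies in $E_i$. This is the last pair, so the factor ends at the last letter of $W$. ■
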